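# Near-Exact Integer Decomposition of Laminar Matroid Parity Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaparis, Letchford and Mourtos showed that the matroid parity (MP) polytope of a laminar matroid is described by the projected rank inequalities and their $\{0,\frac12\}$-cuts. We strengthen this to a statement about integer decomposition. If the matroid is laminar, $z$ is an integer vector, $k$ is a positive integer and $z/k$ satisfies those inequalities, then $z$ is a sum of at most $k+C$ feasible solutions, where $C$ is an absolute constant. The proof uses the Goldberg–Seymour theorem on edge colouring and gives $C=10^6$. The constant cannot be zero. For arbitrary matroids no such constant exists, even if $z/k$ is required to lie in the MP polytope itself.

## 1 Introduction

Edmonds' description of the matching polytope [6] determines how many matchings are needed to cover a multigraph fractionally. In the 1970s, Goldberg [9] and Seymour [22] conjectured that an integral cover needs at most one more. Their conjecture was proved by Chen, Jing and Zang [4], and it can be regarded as the integer form of Edmonds' theorem.

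The matroid parity (MP) problem [15] generalises the matching problem. Kaparis, Letchford and Mourtos [14] extended Edmonds' theorem to the MP problem on laminar matroids. Our purpose is to prove an integer form of their theorem.

Suppose that the matroid is laminar, $z$ is integral, and $z/k$ satisfies the inequalities of [14]. Rounding up a basic fractional decomposition expresses $z$ as a sum of at most $k+|\mathcal L|$ feasible solutions, where $\mathcal L$ is the set of lines. We replace $|\mathcal L|$ by an absolute constant, which does not depend on $k$, the capacities or the depth of the laminar family. We are not aware of an earlier bound of this kind for laminar matroids. We do not determine the best constant: it lies between $1$ and $10^6$.

The result does not follow just by combining [4] with the reduction in [14]. That reduction needs *perfect* $b$-matchings, whereas the classes of an edge colouring need not be perfect. Indeed, an $r$-regular multigraph can satisfy all of Edmonds' inequalities and yet have no two disjoint perfect matchings [19].

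We therefore proceed in three steps. First, we replace the laminar family by a small tree and encode the tree as a multigraph. Second, we colour almost all of this multigraph, although its maximum degree may be too large for [4] to apply directly. Third, we remove the resulting violations and redistribute the uncoloured lines so that a constant number of further colours suffices.

Section 2 reviews the literature and Section 3 states the main theorem. Sections 4 to 6 carry out the three steps, and Section 7 examines the limits of the result.

We use the following notation. In a multigraph, $E(X)$ is the set of edges inside a vertex set $X$, and $\delta(X)$ is the set of edges leaving it. The number of edges between disjoint sets (or vertices) $X$ and $Y$ is $\mu(X,Y)$. For a set $J$ of lines and a set $A$ of elements, $J(A)$ is the number of elements of $A$ that lie on lines of $J$.

## 2 Literature Review

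### 2.1 Laminar matroids and matroid parity

A set family is *laminar* if any two members are disjoint or nested. A *laminar matroid* on $F$ is given by a laminar family $\mathcal F$ and positive integer capacities $r_S$. A set $I$ is independent when $|I\cap S|\le r_S$ for all $S\in\mathcal F$. These matroids are studied in [8].

In the MP problem, $F$ is partitioned into a set $\mathcal L$ of two-element *lines*. A set of lines is *feasible* if its union is independent. For linearly represented matroids, the cardinality problem was solved by Lovász [16] and the weighted problem by Iwata and Kobayashi [12].

### 2.2 Polytopes

The MP polytope $\mathscr P$ is the convex hull of the incidence vectors of feasible sets. Its fractional relaxation [23] is defined by $0\le y\le 1$ and the *projected rank inequalities*
$$\sum_{\ell\in\mathcal L}|S\cap\ell|\,y_\ell\le \operatorname{rank}(S)\qquad(S\subseteq F).$$
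See [11] for recent work on a related relaxation. Let $\mathscr P_{1/2}$ be obtained by adding all $\{0,\frac12\}$-cuts, that is, all Chvátal–Gomory cuts with multipliers $0$ and $\frac12$.

**Theorem A** [14]. *If the matroid is laminar, then $\mathscr P_{1/2}=\mathscr P$.*

### 2.3 Edge colouring

We use the Goldberg–Seymour theorem in the following form.

**Theorem B** [4]. *A loopless multigraph is $K$-edge-colourable if all degrees are at most $K-1$ and $|E(X)|\le K(|X|-1)/2$ for every vertex set $X$ of odd size.*

An asymptotic version is due to Kahn [13], and a shorter proof appears in [3]. Colouring with $b$-matchings was studied in [10, 18].

Several of our tools come from this area. Applying Theorem B to an auxiliary graph and then repairing the colouring is the approach of [2]. Uncrossing and contracting tight odd sets is classical [17, 22]. Shifting uncoloured edges along alternating paths is also standard (e.g., [20]).

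### 2.4 Integer decomposition

A matrix whose rows are the incidence vectors of the members of two laminar families is totally unimodular [7, 21]. If $B$ is totally unimodular, $b$ is integral and $P=\{y\ge0:By\le b\}$, then every integer point of $nP$ is a sum of $n$ integer points of $P$ [1]. Thus the intersection of two laminar matroids admits exact decompositions (see also [5]). The MP problem on one laminar matroid does not.

## 3 The Main Result and a First Bound

**Theorem 1** *Let the matroid be laminar, let $z\in\mathbb Z^{\mathcal L}$, and let $k$ be a positive integer with $z/k\in\mathscr P_{1/2}$. Then $z$ is the sum of the incidence vectors of at most $k+10^6$ feasible sets.*

Theorem A, which we use in the proof, is the limiting case in which $z$ and $k$ are multiplied by a large integer. Taking $z$ to be the all-ones vector gives the following.

**Corollary 1** *Suppose that the matroid is laminar and every line is independent. Let $\chi^*$ be the least total weight of a fractional cover of $\mathcal L$ by feasible sets. Then $\mathcal L$ can be partitioned into at most $\lceil\chi^*\rceil+10^6$ feasible sets.*

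We begin with a multiplicative bound, which will handle the lines left over at the end.

**Lemma 1** *Let $J$ be a set of independent lines in a laminar matroid, and let $m$ be a positive integer with $J(S)\le m\,r_S$ for all $S\in\mathcal F$. Then $J$ can be partitioned into $9m$ feasible sets.*

**Proof.** Call one element of each line its tail and the other its head. The sets of lines with tail in $S$, for $S\in\mathcal F$, form a laminar family, and the same holds for heads. By Subsection 2.4, $J$ splits into $3m$ parts, each with at most $\lceil r_S/3\rceil$ tails and $\lceil r_S/3\rceil$ heads in every $S$.

Since $2\lceil r/3\rceil\le r$ for $r\ge2$, a part can violate only capacities equal to one. The maximal sets of capacity one are disjoint, and each contains at most two elements from the part. So each line conflicts with at most two others in its part, and each part splits into three feasible sets. □

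We also need a well-known fact about bidirected incidence matrices.

**Lemma 2** *Let $B$ be a $\{0,\pm1\}$-matrix with at most two non-zero entries per column. Every integer vector $g$ with $Bg=0$ is a sum of vectors $g'$ with $Bg'=0$, entries in $\{0,\pm1,\pm2\}$, and each $g'_j$ between $0$ and $g_j$.*

**Proof.** After negating columns, we have $g\ge0$. By induction, it suffices to find a non-zero integer kernel vector $g'\neq g$ with $0\le g'\le g$ whenever some $g_j\ge3$.

Take $g_i$ copies of each column $i$. Write each copy as the sum of two *ends*, each a signed unit vector or zero. In every row, pair the positive ends with the negative ones. This links the copies into trails, each summing to zero. If there are several trails, take one of them. Otherwise, traverse the only trail. Two copies of column $j$ are entered through the same end. The stretch from the first of these up to, but excluding, the second sums to zero. □

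## 4 From Laminar MP to Edge Colouring

We now start the proof of Theorem 1. By Theorem A, $z/k\in\mathscr P$. Replace each line $\ell$ by $z_\ell$ copies, and give the set of copies of each element capacity one. The new matroid is laminar. Its MP polytope contains the vector with all entries $1/k$: take a random feasible set with marginals $z/k$, and choose a random copy of each of its lines. It suffices to partition the new lines into $k+10^6$ feasible sets.

From now on, $F$, $\mathcal F$ and $\mathcal L$ refer to the new instance. Every line is independent, and $|S|\le k\,r_S$ for all $S\in\mathcal F$. After redundant sets are discarded, capacities increase strictly under inclusion. The members of capacity one then partition $F$. We call them *classes*. We may assume that $k\ge12$, by Lemma 1, and that $|F|>k$. Put $\rho(A)=\lceil |A|/k\rceil$.

A *tree* will be a laminar family that contains $F$, consists of non-empty unions of classes, and in which each non-minimal member is the disjoint union of two members, its *children*. The minimal members are called *bins*, and the others are *internal*.

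**Lemma 3** *There is a tree $\mathcal T$ with the following properties.*

1. *Every bin is a class or has at most $k/3$ elements.*
2. *Every $S\in\mathcal F$ is a class, or belongs to $\mathcal T$, or lies in some $A\in\mathcal T$ with $\rho(A)+1\le r_S$.*
3. *Every $A\in\mathcal T$ contains at most $24\rho(A)$ bins and at most $24\rho(A)$ internal members.*

**Proof.** Extend $\mathcal F$ to a tree $\mathcal B$ whose minimal members are the classes. Call $S\in\mathcal B$ *heavy* if $|S|>k/3$ and *light* otherwise. Its *level* is $\lambda(S)=\lceil 3|S|/k\rceil$. If both children of $S$ are heavy, both have a lower level than $S$. Hence linking each heavy set to a child of the same level, where one exists, partitions the heavy sets into chains. We call these *runs*.

The number of runs containing a subset of a heavy set $S$ is at most $2\lambda(S)-3$. This follows by induction. It is immediate if $S$ has at most one heavy child. For two heavy children, use $\lambda(S)\ge\lambda(S_1)+\lambda(S_2)-1$.

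Call $S\in\mathcal F$ *critical* if $r_S=\rho(S)$. As $\rho$ is constant on a run, each run has at most one critical set. Cut the run just below this set. For each resulting chain, with smallest set $S^-$ and largest set $S^+$, put into $\mathcal T$ the sets $S^-$ and $S^+$, the children of $S^-$ in $\mathcal B$, and $S^+\setminus S^-$ if it is non-empty. Then $\mathcal T$ is a tree. Its bins are heavy classes, light members of $\mathcal B$, and differences of sets of equal level. This gives property 1.

A critical set is a class or is some $S^-$. A non-critical $S\in\mathcal F$ has $r_S\ge\rho(S)+1$. It lies in the largest set of its chain if it is heavy, and in a bin if it is light. In both cases the containing set has the same value of $\rho$. This gives property 2.

Each run supplies at most four internal members. So an internal member $A$ contains at most $8\lambda(A)-12\le24\rho(A)-12$ internal members. The number of bins in it is one larger. □

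Next, we show that the fractional decomposition can be made almost constant on $\mathcal T$.

**Lemma 4** *There are integers $u_A\in\{\rho(A),\rho(A)+1\}$, for $A\in\mathcal T$, and a random set $J$ of lines, such that:*

1. *each line belongs to $J$ with probability $1/k$;*
2. *always $J(Q)\le1$ for each class $Q$, and $u_A-2\le J(A)\le u_A$ for each $A\in\mathcal T$;*
3. *$u_S\le r_S$ for $S\in\mathcal T\cap\mathcal F$.*

**Proof.** Let $\mathcal A$ consist of $\mathcal T$ and the classes. Consider the distributions with marginals $1/k$ on the sets $J$ satisfying $J(S)\le r_S$ for $S\in\mathcal A\cap\mathcal F$. Choose one that minimises the expectation of $\sum_{A\in\mathcal A}J(A)^2$.

Represent a set $J$ by its incidence vector together with the numbers $J(A)$, $A\in\mathcal A$. Each of these numbers is the sum of those for the maximal proper members inside $A$ or, for a class, of the corresponding line variables. The matrix of these equations satisfies the hypothesis of Lemma 2.

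Suppose that $J(A)-J'(A)\ge3$ for some $J,J'$ in the support. Decompose $J-J'$ by Lemma 2, and take a summand $g'$ with $g'_A\neq0$. Then $J-g'$ and $J'+g'$ represent sets of lines. Their coordinates lie between those of $J$ and $J'$, strictly so at $A$. Moving a little probability from $J,J'$ to these two sets preserves the marginals and lowers the objective, a contradiction.

Let $u_A$ be the maximum of $J(A)$ over the support. The mean of $J(A)$ is $|A|/k$, so $u_A-2<|A|/k\le u_A$. □

Call $I\subseteq F$ *safe* if it has at most one element in each class and at most $u_A$ elements in each $A\in\mathcal T$. The safe sets form a laminar matroid in which every line is independent. By Lemmas 3 and 4, safe sets are independent in the original matroid. A bin has $u_A\in\{1,2\}$. If $u_A=2$ we call it *double*; it is then not a class, so $|A|\le k/3$.

We now build a $b$-matching graph $\Gamma$, in the spirit of [14]. Its nodes are:

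- $p_A$ for $A\in\mathcal T$, with $b(p_A)=u_A$ for a bin and $b(p_A)=2$ otherwise;
- $q_A$ for each internal $A$ with children $A_1,A_2$, with $b(q_A)=2+u_{A_1}+u_{A_2}-u_A$;
- $a_Q$ and $t_Q$, with $b=1$, for each class $Q$ in a double bin.

Lemma 4, with $u_A$ chosen as in its proof, gives $2\le b(q_A)\le4$. We call $\{a_Q,t_Q\}$ a *pair*. An element is *attached* to $a_Q$ if it lies in the class $Q$ of a double bin, and otherwise to $p_A$, where $A$ is its bin. The edges are listed below, where $A'$ is the parent of $A$.

| Edge | Multiplicity in $\Gamma$ | Value given by $J$ |
|---|---|---|
| line $\ell$, joining the nodes to which its elements are attached | $1$ | $1$ if $\ell\in J$, else $0$ |
| $a_Qt_Q$ | $k-\lvert Q\rvert$ | $1-J(Q)$ |
| $t_Qp_A$, for the bin $A\supseteq Q$ | $\lvert Q\rvert$ | $J(Q)$ |
| $p_Aq_{A'}$, for $A\ne F$ | $ku_A-\lvert A\rvert$ | $u_A-J(A)$ |
| $q_Ap_A$, for internal $A$ | $k(2-u_A)+\lvert A\rvert$ | $2-u_A+J(A)$ |

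The last column is a $b$-matching that saturates every node except possibly $p_F$. The middle column is $k$ times its expectation. Hence each node $v\neq p_F$ has degree $k\,b(v)$, the degree of $p_F$ is at most $2k$, and
$$|E(X)|\le k\,(b(X)-1)/2\qquad\text{whenever } b(X)\text{ is odd}.\tag{1}$$
The same holds for the graph $\Gamma_0$ obtained by deleting the pairs and attaching every element to the node $p_A$ of its bin. Loops in $\Gamma_0$ occur only at double bins.

Split the nodes $v$ of $\Gamma_0$, one at a time, into $b(v)$ copies. Loops become edges between the two copies. List the other edges at $v$ so that those with a common other end are consecutive, and deal them to the copies in rotation. Call the result $G_0$. All its degrees are at most $k$. Copies of distinct nodes $v,w$ are joined by $\mu(v,w)/(b(v)b(w))$ edges, rounded up or down. Thus, for copies $v,v'$ of one node,
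$$|\mu(v,w)-\mu(v',w)|\le1\qquad(w\ne v,v').\tag{2}$$
For a double bin $A$, the two copies of $p_A$ are called its *slots*.

Put $K=k+2$. We obtain a loopless multigraph $G$, with vertex set $V$, by restoring the pairs. For each element of a class $Q$ whose edge end is at a slot $s$, move that end to $a_Q$ and add an edge $t_Qs$. Then add $K-|Q|$ edges $a_Qt_Q$. Vertices in pairs have degree $K$, and all others have degree at most $K-2$.

## 5 Colouring the Graph

Theorem B does not apply to $G$, because of the pairs. We cannot afford to delete an edge from every pair, since a bin may contain up to $k/3$ classes. We will show that two deletions per bin suffice.

Write $\operatorname{def}(X)=\sum_{v\in X}(K-\deg v)$ and
$$\sigma(X)=K|X|-2|E(X)|=|\delta(X)|+\operatorname{def}(X).$$
For odd $X$, we have $\sigma(X)\equiv K \pmod 2$. The *odd-set condition* of Theorem B says that $\sigma(X)\ge K$ for all odd $X$. An odd set with $\sigma(X)=K$ is *dense*. A set *splits* a pair if it contains exactly one of its vertices.

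Let $Q,Q'$ be distinct classes in a double bin with slots $s,s'$. A *switch* replaces edges $t_Qs'$ and $t_{Q'}s$ by $t_Qs$ and $t_{Q'}s'$. It preserves all degrees. It changes $\sigma(X)$, by $\pm2$, only when $X$ separates $s$ from $s'$ and $t_Q$ from $t_{Q'}$.

**Lemma 5**

1. *In any graph obtained from $G$ by switches, let $X$ be an odd set that splits $m\ge1$ pairs. Then $\sigma(X)\ge K$. If $X$ contains a slot, then $\sigma(X)\ge K+2m$.*
2. *The graph $G$ satisfies the odd-set condition.*

**Proof.** For $v\in X$ and $v'\notin X$, counting the edges of $\delta(X)$ at $v$ or $v'$ gives
$$\sigma(X)\ge K+\sum_{w\in X\setminus\{v\}}\bigl(\operatorname{def}(w)+\mu(v',w)-\mu(v,w)\bigr).\tag{3}$$

1. Each split pair contributes at least $K-k/3$ edges to $\delta(X)$. If $m\ge2$, this gives $\sigma(X)\ge 2mK/3\ge K+2m$. So let $m=1$.

   Suppose that $X$ separates the slots of a bin $A$. They send $2k-|A|$ edges to at most four copies of $q_{A'}$. By (2), at least $(2k-|A|-4)/2\ge5k/6-2$ of these edges lie in $\delta(X)$. Hence $\sigma(X)\ge K+k/2-2\ge K+2$.

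   Otherwise, switches do not affect $\sigma(X)$, and we may work in $G$. There are two cases.

   (i) $X$ separates copies $v,v'$ of some other node. These are not adjacent to any pair. By (2), a term in (3) is zero when $w$ is in a pair and positive otherwise. So $\sigma(X)\ge K$, strictly if $X$ contains a slot.

   (ii) $X$ corresponds to a node set of $\Gamma$. If it contains $n$ whole pairs, (1) gives $|E(X)|\le k(|X|-1)/2+2n$. We have $2n\le|X|-1$, strictly if $X$ contains a slot. So again $\sigma(X)\ge K$, strictly if $X$ contains a slot.

   By parity, a strict inequality means $\sigma(X)\ge K+2$.

2. The graph $G_0$ satisfies the odd-set condition. For sets that separate two copies of a node, this follows from (2) and (3). For the others it follows from (1).

   By part 1, we need only consider an odd set $X$ of $G$ consisting of $n$ whole pairs and an odd set $X_0$ of vertices of $G_0$. Shrink the pairs, and view each line as a path that subdivides its edge of $G_0$. The number of edges of this path inside $X$ is at most the number of its pairs in $X$, plus one if both its ends are in $X_0$. The pair of $Q$ lies on $|Q|$ such paths and contains $K-|Q|$ edges. Hence
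   $$|E(X)|\le Kn+|E_{G_0}(X_0)|\le K(|X|-1)/2.\qquad\square$$

Among the graphs obtainable from $G$ by switches that satisfy the odd-set condition, let $G^*$ maximise $\sum\mu(t_Q,s)^2$, summed over all pairs and slots. Let $\mathcal W$ be a maximal laminar family of dense sets of $G^*$ that split no pair.

For $W\in\mathcal W\cup\{V\}$ with $|W|>1$, the *piece* $G_W$ is the subgraph induced by $W$, with each maximal member of $\mathcal W$ properly inside $W$ shrunk to a vertex and loops removed. Shrinking a dense subset of $X$ changes neither $\sigma(X)$ nor the parity of $|X|$. So every piece satisfies the odd-set condition. Each pair appears unshrunk in exactly one piece. We call it *divided* if $t_Q$ is adjacent to both slots.

**Lemma 6** *A piece contains at most one divided pair from each bin.*

**Proof.** Suppose that it contains two, belonging to $Q$ and $Q'$. The switch between them can be made in either direction, and by strict convexity one direction increases the objective. Let $\sigma'$ refer to the switched graph. Some odd set $X$ must have $\sigma'(X)<K$. This set is dense in $G^*$ and contains a slot, so it splits no pair, by Lemma 5. No $Y\in\mathcal W$ separates $t_Q$ from $t_{Q'}$, so $\sigma'(Y)=K$ for all $Y\in\mathcal W$.

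Say that two sets *cross* if they meet and are not nested. Among the dense sets $X$ of $G^*$ that split no pair and have $\sigma'(X)\ne K$, choose one crossing the fewest members of $\mathcal W$. By the maximality of $\mathcal W$, it crosses some $Y\in\mathcal W$. We have
$$\sigma(X)+\sigma(Y)=\sigma(X\cap Y)+\sigma(X\cup Y)+2\mu(X\setminus Y,Y\setminus X),$$
$$\sigma(X)+\sigma(Y)=\sigma(X\setminus Y)+\sigma(Y\setminus X)+2\mu\bigl(X\cap Y,V\setminus(X\cup Y)\bigr)+2\operatorname{def}(X\cap Y).$$

Use the first identity if $|X\cap Y|$ is odd, and the second otherwise. The two arguments of $\sigma$ on the right are odd, so they are dense and the remaining terms vanish. These two sets split no pair, and each crosses fewer members of $\mathcal W$ than $X$ does. Hence both have $\sigma'=K$.

The switch creates no new adjacency and changes no degree, so the remaining terms also vanish after it. The same identity for $\sigma'$ now gives $\sigma'(X)=K$, a contradiction. □

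**Proposition 1** *The graph $G^*$ becomes $K$-edge-colourable after deleting, for each double bin, at most two edges $a_Qt_Q$ belonging to its classes.*

**Proof.** We first colour a single piece $G_W$. Two cases involving one of its pairs are easy.

- All edges from $t_Q$ to slots go to one vertex of the piece. That vertex and the pair together form a dense set. It belongs to $\mathcal W$ by maximality, and so equals $W$.
- All edges from $t_Q$ to slots leave $W$. Then $W\setminus\{a_Q,t_Q\}$ is dense, and belongs to $\mathcal W$ by maximality.

In both cases the piece has three vertices and $K$ edges, and we give the edges distinct colours.

Otherwise, every pair in the piece is divided and is of one of the following kinds. We modify the piece accordingly.

(i) One slot $s$ lies in $W$ and the other does not. Replace one edge $a_Qt_Q$ by an edge $t_Qs$.

(ii) The slots $s,s'$ lie in different vertices of the piece. Replace two edges $a_Qt_Q$ by $t_Qs$ and $a_Qs'$.

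Vertices in pairs now have degree at most $K-1$ in the piece. In case (i), this uses the fact that $t_Q$ has an edge leaving $W$. Any other vertex of the piece represents a dense set with $n\ge1$ vertices outside pairs. It had at most $K-2n$ incident edges, including those leaving $W$. By Lemma 6 it gains at most $n$, so its degree is also at most $K-1$.

An odd set gains edges only if it contains a slot, and it gains at most one for each pair that it splits. By Lemma 5, the odd-set condition still holds. So Theorem B colours the modified piece.

If $W\in\mathcal W$, the modified piece is dense, so each colour is missing at exactly one of its vertices. This lets us undo the modifications of kind (i), one at a time. Take a colour missing at $a_Q$. It appears at $t_Q$, necessarily on an edge $t_Qs$. Replace that edge by an edge $a_Qt_Q$ of the same colour.

For $W\ne V$, we next give each edge of $\delta(W)$ its own colour missing at its end in the piece. There are enough colours, since no vertex has total degree above $K$. The colours on $\delta(W)$ are distinct, since each is missing at only one vertex. Finally, we delete the edges added in case (ii).

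We now combine the pieces, from the largest set downwards. The edges of $\delta(W)$ have distinct colours both in the colouring for $W$ and in the colouring in which $W$ is shrunk to a vertex. A permutation of the colours for $W$ therefore makes the two agree.

For a given bin, case (ii) can occur only in the smallest set of $\mathcal W\cup\{V\}$ containing both its slots. By Lemma 6, it occurs at most once. □

## 6 From Colours to Feasible Sets

Fix the colouring of Proposition 1, and let $I_i$ be the set of elements whose line has colour $i$. Each $I_i$ has at most one element in each class, but it may violate some of the bounds $u_A$. Put $c=240$.

**Lemma 7** *There is a set $O\subseteq F$ such that every $I_i\setminus O$ is safe and $|O\cap A|\le c\,u_A$ for all $A\in\mathcal T$.*

**Proof.** For internal $A$, let $m_A^i$ count the copies of $q_A$ that miss colour $i$. For a bin $A$, let it count the vertices $t_Q$, with $Q\subseteq A$, that miss colour $i$. Each copy of $q_A$ has degree $K-2$. Hence $\sum_i m_A^i$ is at most $8$ for internal $A$ and at most $2$ for a bin. Let $M_A^i$ be the sum of $m_B^i$ over the members $B\subseteq A$ of $\mathcal T$. By Lemma 3,
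$$\sum_i M_A^i\le 240\rho(A)\le c\,u_A.\tag{4}$$

Let $D_A^i$ count the edges $p_Aq_{A'}$ of colour $i$, with $D_F^i=0$. For a bin, the degree bound at $p_A$ gives $|I_i\cap A|+D_A^i\le u_A+m_A^i$. For internal $A$, at most $2-D_A^i$ edges $q_Ap_A$ have colour $i$, so
$$D_{A_1}^i+D_{A_2}^i\ge b(q_A)-m_A^i-2+D_A^i.$$
Induction now gives
$$|I_i\cap A|+D_A^i\le u_A+M_A^i\qquad(A\in\mathcal T).\tag{5}$$

Process the members of $\mathcal T$ in order of size. When processing $A$, move elements of each colour from $A$ into $O$ until at most $u_A$ of that colour remain. By (5) and induction, at most $M_A^i$ elements of colour $i$ have been taken from $A$ when its processing ends. So, by (4), the required bound for $A$ holds up to that time.

It remains to choose the elements so that bounds for earlier sets are preserved. Call $B\subsetneq A$ in $\mathcal T$ *full* if $|O\cap B|=c\,u_B$. Suppose that more than $u_A$ elements of one colour remain in $A$, all lying in full sets. The maximal full sets are disjoint and have already been processed, so their values $u_B$ sum to more than $u_A$. Then $|O\cap A|>c\,u_A$, a contradiction. Hence we can always take an element that lies in no full set. □

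We would like to apply Lemma 1 to the lines that meet $O$. However, their other elements may be concentrated in a few bins. The next lemma spreads them out. We call the two elements of a line *mates*.

**Lemma 8** *There is a partition $F=O\cup H\cup I_1\cup\dots\cup I_K$ such that:*

1. *each $I_i$ is safe;*
2. *$|O\cap A|\le c\,u_A$ for all $A\in\mathcal T$;*
3. *$H$ has at most $6c$ elements in each class and at most $18c$ in each bin;*
4. *each line lies in one $I_i$ or in $O\cup H$.*

**Proof.** Consider partitions with properties 1–3 in which each line lies in one $I_i$ or meets $O$. Lemma 7 supplies one, with $H=\emptyset$. Choose one with the fewest lines joining $O$ to a set $I_i$. Suppose that such a line remains, and let $e_0$ be its element in $I=I_i$. We will construct a better partition.

*Cells.* Call $e\in I$ *blocked* if adding it to $H$ would violate property 3. We divide each bin that meets $I$ into *cells*, which are unions of classes containing exactly one element of $I$ each.

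If a bin contains two elements of $I$ and $18c$ elements of $H$, we arrange that both cells contain at least $6c$ elements of $H$. To do so, start with the class of one element of $I$. Add classes, other than that of the second element, until $6c$ elements of $H$ are reached. Fewer than $12c$ are then used.

For each blocked $e$, choose a set $H_e$ of $6c$ elements of $H$ in its cell. Take them from the class of $e$ if that class has $6c$. The sets $H_e$ are disjoint, and the mates of their elements lie in $O$.

*An assignment.* Give each element of $I$ a total of $c$ places. Go through $\mathcal T$ in order of size. At each $A$, assign as many unassigned elements of $O\cap A$ as possible to free places in $A$. Assign those left at the end to a symbol $\infty$, which lies in no member of $\mathcal T$. Finally, reassign each $o\in O$ whose bin meets $I$ to the element of $I$ in its cell. The resulting map $f$ satisfies, for all $A\in\mathcal T$,
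$$|\{o\in O\cap A: f(o)\notin A\}|\le c\,(u_A-|I\cap A|),\tag{6}$$
$$|\{o\in O\setminus A: f(o)\in A\}|\le c\,u_A-|O\cap A|.\tag{7}$$
Indeed, before the reassignment, exactly $\min\{|O\cap A|,\,c|I\cap A|\}$ elements of $O\cap A$ are assigned within $A$. The reassignment increases neither left-hand side. Applying (7) to bins shows that each element of $I$ has at most $2c$ preimages.

*A flow.* Form a network with a node for each member of $\mathcal T$, each element and each line, together with a source and a sink. Its arcs are as follows.

- Arcs of capacity one lead from the source to a separate starting node for each blocked $e$, and from that node to the mates of the elements of $H_e$.
- An arc of capacity one leads from each $o\in O$ to $f(o)$ if the bin of $o$ meets $I$, and to that bin otherwise.
- An arc of capacity $u_A-|I\cap A|$ leads from each $A\in\mathcal T$ to its parent, or to the sink if $A=F$. For a bin, this capacity is capped at one.
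- An arc of capacity $c\,u_A-|O\cap A|$ leads to each $A\neq F$ from its parent.
- Arcs of capacity one lead from each bin to its elements in $I\setminus\{e_0\}$, from these elements to their lines, and from each line to the sink.

For each blocked $e$, at least $4c$ mates $o$ of elements of $H_e$ have $f(o)\ne e_0$. Send $1/(4c)$ units through each of $4c$ such mates, and on to the sink through $f(o)$, using the tree path where needed. If $f(o)=\infty$, the route leaves through $F$. This flow is feasible by (6), (7), the bound $2c$ on preimages, and the bound $2c$ on the elements of $O$ in a bin.

Hence there is an integral flow that saturates all source arcs. Decompose it into paths. For each blocked $e$ we obtain an element $h(e)\in H_e$, its mate $o(e)$, and an exit $g(e)\in(I\setminus\{e_0\})\cup\{\infty\}$. The exits other than $\infty$ lie on distinct lines.

*The exchange.* Starting from $e_0$, form a sequence as follows. Stop at $e_j$ if it is not blocked, if $g(e_j)=\infty$, or if the mate of $g(e_j)$ lies in $O$. Otherwise, let $e_{j+1}\in I$ be the mate of $g(e_j)$. The exits lie on distinct lines, none of which contains $e_0$. So the sequence is finite, and its terms and their exits in $I$ are all distinct.

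Move every $e_j$ from $I$ to $H$. For each blocked $e_j$, move $h(e_j)$ and $o(e_j)$ into $I$, and move $g(e_j)$ into $O$ unless it is $\infty$. We check properties 1–3.

1. Replacing $e_j$ by $h(e_j)$ changes no count on $\mathcal T$. A path with $o(e_j)\in A$ and $g(e_j)\notin A$ uses the upward arc from $A$, so the bound $u_A$ is respected. A cell receives at most one new element of $I$, and only if its old element leaves. A bin that was disjoint from $I$ receives at most one. So $I$ remains safe.
2. A path with $o(e_j)\notin A$ and $g(e_j)\in A$ uses the downward arc into $A$. So the bound on $|O\cap A|$ is respected.
3. Each class receives at most one new element of $H$. A class or bin that was at its bound loses one element for each that it gains. Only the last term of the sequence can be unblocked, so any other bin has a net gain of at most one.

The lines $\{h(e_j),o(e_j)\}$ now lie in $I$. Every other affected line, including that of $e_0$, meets $O$ and lies in $O\cup H$. This contradicts the choice of partition. □

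We can now complete the argument.

**Proof of Theorem 1.** In Lemma 8, the sets $I_1,\dots,I_K$ give $k+2$ feasible sets. The remaining lines cover $O\cup H$. This set has at most $8c$ elements in each class. By Lemma 3, for $A\in\mathcal T$,
$$|(O\cup H)\cap A|\le c\,u_A+18c\cdot24\rho(A)\le433c\,u_A.$$
Apply Lemma 1, with $m=433c$, to the laminar matroid of safe sets. The total number of feasible sets is at most
$$k+2+9\cdot433\cdot240=k+935\,282<k+10^6.\qquad\square$$

## 7 Limits of the Result

The additive term in Theorem 1 cannot be removed.

**Example 1** Take the MP instance on a partition matroid whose feasible sets are the matchings of the Petersen graph. The all-ones vector lies in $3\mathscr P$, but four matchings are needed to cover the edges. □

Some restriction on the matroid is also necessary, even if $\mathscr P_{1/2}$ is replaced by $\mathscr P$.

**Proposition 2** *For every positive multiple $k$ of $3$, there is an MP instance on a matroid of rank four in which the all-ones vector lies in $k\mathscr P$, but $4k/3$ feasible sets are needed to cover the lines.*

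**Proof.** Take $2k$ lines, grouped into $2k/3$ triples. Declare every four-element set to be a basis, except for unions of two lines from different triples. Two exceptional sets share at most two elements, so this defines a sparse paving matroid.

The maximal feasible sets consist of two lines from one triple. Giving each of them weight $\frac12$ covers every line exactly once, with total weight $k$. An integral cover needs two feasible sets for each triple. □

Several questions remain. The first is the best constant in Theorem 1. We have not tried to optimise ours, and we know of no laminar instance that needs more than $k+1$ feasible sets. The second is whether an additive constant exists for gammoids, or for graphic or linear matroids, when $\mathscr P_{1/2}$ is replaced by $\mathscr P$. Finally, it would be useful to find the decomposition in polynomial time when $z$ and $k$ are given in binary.

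## References

[1] S. Baum and L.E. Trotter. Integer rounding and polyhedral decomposition for totally unimodular systems. In *Optimization and Operations Research*, Springer, 1978.

[2] Y. Cao, G. Chen, G. Ding, G. Jing and W. Zang. On Gupta's codensity conjecture. *SIAM J. Discrete Math.* 37, 2023.

[3] G. Chen, Y. Hao, X. Yu and W. Zang. A short proof of the Goldberg–Seymour conjecture. arXiv:2407.09403, 2024.

[4] G. Chen, G. Jing and W. Zang. Proof of the Goldberg–Seymour conjecture on edge-colorings of multigraphs. *J. Comb. Optim.*, 2025. arXiv:1901.10316.

[5] J. Davies and C. McDiarmid. Disjoint common transversals and exchange structures. *J. London Math. Soc.* 14, 1976.

[6] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards* 69B, 1965.

[7] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and their Applications*, Gordon and Breach, 1970.

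[8] T. Fife and J. Oxley. Laminar matroids. *European J. Combin.* 62, 2017.

[9] M.K. Goldberg. On multigraphs of almost maximal chromatic class. *Diskret. Analiz* 23, 1973.

[10] S.L. Hakimi and O. Kariv. A generalization of edge-coloring in graphs. *J. Graph Theory* 10, 1986.

[11] H. Hirai. On integral polytopes related to Edmonds' problem. arXiv:2609.19703, 2026.

[12] S. Iwata and Y. Kobayashi. A weighted linear matroid parity algorithm. In *Proc. 49th STOC*, 264–276, 2017. arXiv:1905.13371.

[13] J. Kahn. Asymptotics of the chromatic index for multigraphs. *J. Combin. Theory Ser. B* 68, 1996.

[14] K. Kaparis, A.N. Letchford and I. Mourtos. On matroid parity and matching polytopes. *Discrete Appl. Math.* 284, 322–331, 2020.

[15] E.L. Lawler. *Combinatorial Optimization: Networks and Matroids*. Holt, Rinehart and Winston, 1976.

[16] L. Lovász. Matroid matching and some applications. *J. Combin. Theory Ser. B* 28, 1980.

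[17] L. Lovász. Matching structure and the matching lattice. *J. Combin. Theory Ser. B* 43, 1987.

[18] S. Nakano, T. Nishizeki and N. Saito. On the $f$-coloring of multigraphs. *IEEE Trans. Circuits Syst.* 35, 1988.

[19] R. Rizzi. Indecomposable $r$-graphs and some other counterexamples. *J. Graph Theory* 32, 1999.

[20] P. Sanders and D. Steurer. An asymptotic approximation scheme for multigraph edge coloring. *ACM Trans. Algorithms* 4, 2008.

[21] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[22] P.D. Seymour. On multi-colourings of cubic graphs, and conjectures of Fulkerson and Tutte. *Proc. London Math. Soc.* 38, 1979.

[23] J.H. Vande Vate. Fractional matroid matchings. *J. Combin. Theory Ser. B* 55, 1992.
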